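\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\h}[1]{\mathbf{#1}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Bad}{Bad}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{On the Exact Approximability of Nonnegative $L_1/L_2$ and $L_p/L_q$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimizing the norm ratio $L_p/L_q$ ($0<p\le1<q<\infty$) is a common way to find sparse solutions of a linear system, and finding its global minimum is strongly NP-hard. We determine how well this minimum can be approximated for nonnegative signals, for every $p$ and $q$. Let $\theta=\max\{1/p-1,\ (1/p-1/q)/q\}$. In dimension $n$, both the constrained and the unconstrained model can be approximated within $O(n^\theta)$ in polynomial time. Neither can be approximated within $n^{\theta-\varepsilon}$ unless $\mathrm{NP}=\mathrm{ZPP}$. For $L_1/L_2$ the threshold is $n^{1/4}$, and $\mathrm{P}\ne\mathrm{NP}$ suffices.

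These bounds follow from an optimal hardness theorem for compressible solutions. Suppose that some nonnegative solution has almost all of its mass on $s$ entries. For every constant $C$, it is NP-hard to find one that has even an $s^{-1+\varepsilon}$ fraction of its mass on $s^C$ entries. Linear programming places a fraction of order $1/s$ on a single entry.
\end{abstract}
\begin{IEEEkeywords}
Sparse signal recovery, norm ratio, hardness of approximation, nonconvex programming, computational complexity
\end{IEEEkeywords}

\section{Introduction}
Sparse recovery asks for a solution of $A\h x=\h b$ with few nonzero entries, where $A\in\mathbb R^{m\times n}$ and $\h b\neq\h 0$. Minimizing the number of nonzero entries is NP-hard \cite{Nat}, so a surrogate is minimized instead. The $L_1$ norm is the usual choice, but it can be uninformative. If the signal is nonnegative and the measurements determine its total mass, then all feasible points have the same $L_1$ norm. The scale-invariant ratio $L_1/L_2$ still distinguishes them, and it has been used for both nonnegative and signed signals \cite{ELX,YEX,RWDL}.

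\subsection{Motivation and related works}
Tao, Zhang and Zhao \cite{TZZ} studied the complexity of the $L_1/L_2$ and $L_p/L_q$ models. Following the treatment of $L_p$ minimization in \cite{GJY}, they obtained strong NP-hardness by reductions from partition problems. Such reductions concern the exact optimum. They leave open whether one can efficiently compute a solution whose ratio is nearly optimal.

The strongest approximation lower bound for $L_1/L_2$ that we know in the literature is due to Bhattiprolu \cite{Bha}. It concerns signed vectors in a subspace and excludes the factor $2^{\log^{1-\varepsilon}n}$, unless NP has randomized quasipolynomial algorithms. Subpolynomial lower bounds for the related problems of quadratic and norm maximization over polytopes appear in \cite{BR,Bri}. For exact sparsity and for short lattice vectors, see \cite{BGLR,SVP}. The reduction in \cite{SVP}, like ours, encodes a witness by tables of possible answers. A lower bound on the support does not control a norm ratio, however. A vector of full support may have a few entries that dominate its $L_q$ norm.

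\subsection{This paper}
Fix $0<p\le1<q<\infty$, and let $\mathcal X$ be $\mathbb R^n_+$ or $\mathbb R^n$. We study the constrained model
\begin{equation}\label{con}
\min_{\h x\in\mathcal X}\ \frac{\|\h x\|_p}{\|\h x\|_q}\quad\text{subject to}\quad A\h x=\h b,
\end{equation}
which is assumed feasible, and the unconstrained model
\begin{equation}\label{uncon}
\min_{\h x\in\mathcal X\setminus\{\h 0\}}\ \gamma\frac{\|\h x\|_p}{\|\h x\|_q}+\frac12\|A\h x-\h b\|_2^2 .
\end{equation}
The data $A$, $\h b$ and $\gamma>0$ are rational. We ask:
\begin{itemize}
\item {\it What is the best approximation factor that can be achieved in polynomial time?}
\item {\it If a highly compressible solution exists, how compressible a solution can be found?}
\end{itemize}
We answer both questions for $\mathcal X=\mathbb R^n_+$. The answer to the first is $n^{\theta}$, up to an arbitrarily small change in the exponent, where
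\begin{equation}\label{theta}
\theta=\theta(p,q):=\max\Big\{\frac1p-1,\ \frac1q\Big(\frac1p-\frac1q\Big)\Big\}.
\end{equation}

The lower bounds rest on two constructions. The first stores a low-degree encoding of a graph coloring together with a few of its partial derivatives. A short list of local views that is consistent along many directions satisfies algebraic differential equations, and solving these equations produces a coloring. The second construction compresses the local views, which are too long to enumerate, into a linear system of polynomial size. It loses almost nothing in the exponent of the error.

Several ingredients are known. The arithmetization is standard for probabilistically checkable proofs \cite{BS}, and storing derivatives is the idea of multiplicity codes \cite{KSY}. Kalev and Ta-Shma \cite{KT} use differential equations satisfied by short lists to construct expanders. Restricting attention to monomials with few divisors is familiar from identity testing \cite{FGS}. We also use local distributions as in \cite{SA}, and the expanders of \cite{GUV}. The upper bound uses the known $L_1/L_\infty$ relaxation \cite{SWW,DH}.

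\subsection{Our contributions}
\begin{itemize}
\item We prove the optimal hardness of finding a compressible nonnegative solution, even when the number of large entries may grow from $s$ to any fixed power of $s$ (Theorems \ref{core} and \ref{compress}).
\item For all $p$ and $q$, we prove that the nonnegative models cannot be approximated within $n^{\theta-\varepsilon}$ unless $\mathrm{NP}=\mathrm{ZPP}$. For $L_1/L_2$, approximation within $n^{1/4-\varepsilon}$ is NP-hard (Theorems \ref{hardcon} and \ref{harduncon}).
\item We show that the factor $O(n^\theta)$ is achievable, so these exponents are exact (Theorem \ref{alg}).
\end{itemize}

\subsection{Organization}
Section \ref{pre} gives notation and three lemmas. Section \ref{upper} proves the upper bound. Section \ref{mass} contains the main reduction, and Section \ref{ratio} applies it to the ratio models. Section \ref{dis} concludes.

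\section{Preliminary}\label{pre}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\|\h x\|_p=(\sum_i|x_i|^p)^{1/p}$. Logarithms have base two, and $\F_Q$ is the field with $Q$ elements. For a multi-index $\alpha$, the sum of its entries is $|\alpha|$, and $e_j$ is the $j$-th unit multi-index. Our reductions start from the NP-complete problem of 3-coloring a graph with $\nu$ vertices. We assume that $\nu$ is large in terms of all fixed parameters.

\subsection{Preparatory lemmas}
\begin{Def}
A \emph{table system} with $s$ seeds and answer set $\Sigma$ is a linear system in nonnegative variables, with coefficients and right-hand sides in $\{0,\pm1\}$, that forces every variable to be at most $1$. It has distinguished variables $x_\rho(a)$, for $\rho\in[s]$ and $a\in\Sigma$, with $\sum_a x_\rho(a)=1$ for each $\rho$. Their values in a solution form a \emph{table} $x$. The other variables are called \emph{auxiliary}.
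\end{Def}
Every table has $\|x\|_1=s$. The table of a $0/1$ solution has exactly $s$ nonzero entries.

\begin{lemma}\label{prod}
Consider two table systems with $N_1$ and $N_2$ variables, the first having $s$ seeds and answer set $\Sigma$. There is a product system with $N_1+s|\Sigma|N_2$ variables whose tables are exactly the arrays
\[
x_\rho(a)\,x^{\rho,a}_{\rho'}(a'),
\]
where $x$ is a table of the first system and each $x^{\rho,a}$ is a table of the second. It has a $0/1$ solution if both systems do.
\end{lemma}
\begin{proof}
For each $(\rho,a)$, add a copy of the second system with its right-hand side multiplied by $x_\rho(a)$. The second system is bounded, so the copy is zero when $x_\rho(a)=0$.
\end{proof}

Identify $U\in\F_P^{\,l}$ with a polynomial of degree less than $l$. Fix an irreducible polynomial $I$ of degree $l$ and an integer $r\ge2$. For $\beta\in\F_P$, put
\[
\Gamma_d(U,\beta)=\big((U^{r^i}\bmod I)(\beta)\big)_{0\le i<d}\in\F_P^{\,d}.
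\]
We call the $P$ pairs $(\beta,\Gamma_d(U,\beta))$ the \emph{pairs of $U$}. Guruswami, Umans and Vadhan \cite[Theorem 3.3]{GUV} proved that any set $\mathcal U$ of at most $r^d$ inputs has at least $(P-(l-1)(r-1)d)\,|\mathcal U|$ distinct pairs.

\begin{lemma}\label{dec}
Let $2ld\le r$, and let $\mathcal W\subseteq\F_P\times\F_P^{\,d}$ have fewer than $r^d$ elements. There is a decoder $\Dec:\mathcal W\to\F_P^{\,l}$ such that, for every $U$, at most $r^2$ values of $\beta$ satisfy
\begin{equation}\label{fail}
(\beta,\Gamma_d(U,\beta))\in\mathcal W\quad\text{and}\quad\Dec(\beta,\Gamma_d(U,\beta))\ne U.
\end{equation}
\end{lemma}
\begin{proof}
In a nonempty set $\mathcal U$ of at most $r^d$ inputs, at least $(P-r^2)|\mathcal U|$ pairs belong to exactly one input. So some input shares at most $r^2$ pairs with the others. Removing it and repeating, we can order $\mathcal U$ so that each input shares at most $r^2$ pairs with later inputs.

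Call an input popular if more than $r^2$ of its pairs lie in $\mathcal W$. In an ordered set of popular inputs, each has a pair in $\mathcal W$ that no later input has. Such a set therefore has at most $|\mathcal W|<r^d$ elements, and it follows that all popular inputs can be ordered together. Decode a pair to the last popular input that has it, or arbitrarily if there is none. Popular inputs satisfy the bound by the ordering, and the other inputs satisfy it by definition.
\end{proof}

\begin{lemma}\label{hash}
Fix $u>1$. Let $|\Omega|\le s^{O(1)}$ and $s^{1/(u-1)}\le M\le2s^{1/(u-1)}$. With probability at least $3/4$, independent uniformly random maps $\Psi_\rho:\Omega\to[M]$, $\rho\in[s]$, satisfy
\begin{equation}\label{hasheq}
\sum_\rho\|\Psi_\rho\mu\|_u^u\le s^{o(1)}\big(\|\mu\|_1+sM\|\mu\|_\infty\big)^u
\end{equation}
for all nonnegative measures $\mu$ on $\Omega$, where $\Psi_\rho\mu$ is the image measure. If $u=2$ and $M=s$ is a prime power, such maps can be constructed deterministically in polynomial time.
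\end{lemma}
\begin{proof}
Put $K=sM$, enlarge $\Omega$ to have at least $K$ elements, and let $\lambda=\ln|\Omega|+2$. After division by $\|\mu\|_1+K\|\mu\|_\infty$, the measure $\mu$ is dominated by a mixture of uniform distributions on $K$-element sets. By convexity it suffices to consider the uniform distribution on one such set $\Omega'$.

Fix $\mathcal T\subseteq[s]\times[M]$ of size $t$. The number of $(\rho,\omega)\in[s]\times\Omega'$ with $(\rho,\Psi_\rho(\omega))\in\mathcal T$ is a sum of independent indicators with total mean $Kt/M$. By the exponential Markov inequality, it exceeds $K(2t/M+\lambda)$ with probability at most $e^{-K\lambda}$. There are at most $2^K|\Omega|^K$ choices of $(\mathcal T,\Omega')$, so with probability at least $3/4$ this never happens. Then the $t$-th largest entry of $(\Psi_\rho\mu)_\rho$ is at most $2/M+\lambda/t$. The sum of the $u$-th powers is $O(sM^{1-u}+\lambda^u)=s^{o(1)}$.

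For $u=2$, identify the elements of $\Omega$ with polynomials of bounded degree over $\F_s$, and let $\Psi_\rho$ be evaluation at $\rho$. Distinct elements collide for $O(1)$ seeds, so the left side of \eqref{hasheq} is at most $s\|\mu\|_\infty\|\mu\|_1+O(\|\mu\|_1^2)$.
\end{proof}

\section{An upper bound for $L_p$ over $L_q$ minimization}\label{upper}
\begin{theorem}\label{alg}
For $\mathcal X=\mathbb R^n_+$ or $\mathbb R^n$, the models \eqref{con} and \eqref{uncon} can be approximated within $3n^\theta$ in polynomial time.
\end{theorem}
\begin{proof}
Consider the polyhedral cones $\{\h y\in\mathcal X:\|\h y\|_1\le\pm2^jy_i\}$, for both signs, $i\in[n]$ and $1\le2^j\le2n$. Let $\h x\ne\h 0$ and $t=\|\h x\|_1/\|\h x\|_\infty$. Then $\h x$ lies in such a cone with $2^j\le2t$. Every nonzero $\h y$ in that cone satisfies
\[
\frac{\|\h y\|_p}{\|\h y\|_q}\le n^{1/p-1}\frac{\|\h y\|_1}{\|\h y\|_q}\le2n^{1/p-1}\min\{t,n^{1-1/q}\}.
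\]
If we scale $\h x$ so that $\|\h x\|_\infty=1$, then $\|\h x\|_p^p\ge t\ge\|\h x\|_q^q$. Hence $\|\h x\|_p/\|\h x\|_q\ge t^{1/p-1/q}$. The quotient of these two bounds is largest at $t=1$ or at $t=n^{1-1/q}$, so it is at most $2n^\theta$.

For \eqref{con}, look for a feasible point in each cone by linear programming. For \eqref{uncon}, minimize $\|A\h y-\h b\|_2^2$ over each cone by convex quadratic programming. If the minimizer is zero, replace it by a small positive multiple of a coordinate vector, which has ratio $1$ and at most twice the squared residual. Return the best candidate, comparing objective values to a small relative error.
\end{proof}

\section{Hardness of finding a compressible solution}\label{mass}
This section proves the following theorem.

\begin{theorem}\label{core}
Fix $\varepsilon>0$ and an integer $C\ge1$. From a graph one can construct, in deterministic polynomial time, a feasible table system with $s\ge\nu$ seeds, where $s$ is a prime power, such that:
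\begin{itemize}
\item[(i)] if the graph is 3-colorable, the system has a $0/1$ solution;
\item[(ii)] otherwise, in every table the entries that are at least $s^{-C}$ have sum at most $s^\varepsilon$.
\end{itemize}
\end{theorem}

\subsection{Labels on points and lines}
Put
\[
h=2^{\lceil(\log\log\nu)^3\rceil},\qquad k=2\Big\lceil\frac{\log\nu}{\log h}\Big\rceil,\qquad L=6hk,\qquad\sigma=\lceil\log^2\nu\rceil,
\]
and choose a prime $r$ with $h^7<r<2h^7$. Then $k,\sigma\le h^{o(1)}$ and $r^{k+1}\le\nu^{15}$. Let $Q\ge r^k$ be a power of $r$, to be fixed later.

After adding isolated vertices, identify the vertex set with $\{0,\dots,h-1\}^{k/2}\subset\F_r^{k/2}$. Split the variables $X=(X_1,\dots,X_k)$ into halves $X'$ and $X''$. Let $\mathrm{Eq}(X)$ and $\mathrm{Adj}(X)$ interpolate equality and adjacency, with degree less than $h$ in each variable. Let $f(X')$ and $g(X'')$ both interpolate a proper coloring by $\{0,1,2\}$ in the same way. Then
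\[
\Phi_1=f(f-1)(f-2),\quad\Phi_2=\mathrm{Eq}\cdot(f-g),\quad\Phi_3=\mathrm{Adj}\cdot\big((f-g)^2-1\big)\big((f-g)^2-4\big)
\]
vanish on the grid $\{0,\dots,h-1\}^k$. Division by $X_j(X_j-1)\cdots(X_j-h+1)$ for $j=1,\dots,k$ gives
\begin{equation}\label{ident}
\Phi_l=\sum_{j=1}^k X_j(X_j-1)\cdots(X_j-h+1)\,g_{l,j}(X),\qquad l=1,2,3,
\end{equation}
where each $g_{l,j}$ has degree less than $5h$ in each variable.

List $f$, $g$ and the $g_{l,j}$ as $f_1,\dots,f_{3k+2}$. The degree restrictions, including the independence of $f$ from $X''$ and of $g$ from $X'$, take the form
\begin{equation}\label{deg}
\deg_{X_j}f_i<d_{ij},\qquad d_{ij}\in\{1,h,5h\}.
\end{equation}
Conversely, any polynomials over $\F_Q$ satisfying \eqref{ident} and \eqref{deg} give a proper coloring when evaluated on the grid. Under \eqref{deg}, both sides of \eqref{ident} have total degree less than $L$.

Define the $\F_r$-linear map $\iota:\F_Q\to\F_Q^k$ by $\iota(\xi)=(\xi,\xi^r,\dots,\xi^{r^{k-1}})$. By the Moore determinant \cite[Lemma 3.51]{LN}, it maps any $k$ elements that are independent over $\F_r$ to a basis of $\F_Q^k$ over $\F_Q$. Define a set of multi-indices by
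\[
\mathcal A=\{\alpha:|\supp\alpha|\le\lceil\log\sigma\rceil,\ |\alpha|\le\sigma\}\ \cup\ \{\alpha:|\supp\alpha|\le1,\ |\alpha|\le5h\},
\]
and let $\mathcal A^+$ consist of $\mathcal A$ and all $\alpha+e_j$ with $\alpha\in\mathcal A$. The first set in the union has $2^{O((\log\log\nu)^2)}$ elements, so $|\mathcal A^+|\le h^{1+o(1)}$.

\begin{Def}
A \emph{point label} is a pair $(\xi,z)$, where $\xi\in\F_Q$ and $z=(z_{i,\alpha})_{i\le3k+2,\,\alpha\in\mathcal A^+}$ has entries in $\F_Q$. We require that \eqref{ident} holds with $X=\iota(\xi)$ and $f_i=z_{i,0}$, and that $z_{i,d_{ij}e_j}=0$ for all $i,j$.

A \emph{line label} with direction $\omega\in\F_Q$ is a family of point labels $(\xi+t\omega,z(t))$, $t\in\F_r$. For all $i$ and all $\alpha\in\mathcal A$, we require that $z_{i,\alpha}(t)$ is a polynomial of degree less than $L$ and that
\begin{equation}\label{chain}
z_{i,\alpha}'(t)=\sum_{j}\iota(\omega)_j\,z_{i,\alpha+e_j}(t)\qquad(t\in\F_r).
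\end{equation}
\end{Def}
A proper coloring gives labels on all points and lines through $z_{i,\alpha}=(\partial^\alpha f_i)(\iota(\xi))$.

\begin{lemma}\label{outer}
Suppose that the graph is not 3-colorable, and let $\mathcal L$ be a set of fewer than $2^\sigma/r$ line labels. One can assign to each point label a set $\Bad(\xi,z)\subseteq\F_Q$ of at most $r^k$ directions so that each line in $\mathcal L$ contains a point label whose set contains the direction of that line.
\end{lemma}
\begin{proof}
Suppose that the remaining lines through some point label have between $1$ and $r^k$ distinct directions. Assign these directions to the point label and delete the lines. Repeat as long as possible, and give all other point labels the empty set. We must show that no line remains.

Assume otherwise, and let $\mathcal Z$ be the set of point labels on the remaining lines. Then $0<|\mathcal Z|<2^\sigma$. At each element of $\mathcal Z$, the remaining lines have more than $r^k$ directions $\omega$, so the vectors $\iota(\omega)$ span $\F_Q^k$. We shall construct a coloring.

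In this proof, a polynomial is an element of the ring $\mathcal R$ generated over $\F_Q$ by the variables $X_j$ and $z_{i,\alpha}$, $\alpha\in\mathcal A$. It is evaluated at a point label with $X=\iota(\xi)$. Its total derivative
\[
\partial_jF=\frac{\partial F}{\partial X_j}+\sum_{i,\alpha}\frac{\partial F}{\partial z_{i,\alpha}}\,z_{i,\alpha+e_j}
\]
is also a function on point labels. Let $\mathcal Z_V$ be the part of $\mathcal Z$ where a polynomial $V$ is nonzero.

\emph{Step 1: relations can be differentiated.} Let $V$ and $F$ have degree at most $h^4$. We claim that if $F$ vanishes on $\mathcal Z_V$, then so does each $\partial_jF$.

The product $VF$ vanishes on $\mathcal Z$. On a remaining line it is a polynomial in $t$ of degree less than $2h^4L<r$, so it is the zero polynomial. By \eqref{chain}, $\sum_j\iota(\omega)_j\partial_j(VF)=0$ at each point of that line. The vectors $\iota(\omega)$ span, so $\partial_j(VF)=0$ on $\mathcal Z$. On $\mathcal Z_V$ this reads $V\partial_jF=0$, which proves the claim.

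\emph{Step 2: removing zero divisors.} Start with $V=1$. As long as some polynomial of degree at most $h^2$ is nonzero on a nonempty part of $\mathcal Z_V$ of size at most $|\mathcal Z_V|/2$, and zero on the rest, multiply $V$ by it. This happens at most $\sigma$ times. At the end, $\deg V\le\sigma h^2$ and $\mathcal Y:=\mathcal Z_V$ is nonempty.

A polynomial of degree at most $h^2$ is now either zero on $\mathcal Y$ or nonzero on more than half of $\mathcal Y$. By induction on the number of factors, a product of total degree at most $h^2$ vanishes on $\mathcal Y$ only if one of its factors does.

\emph{Step 3: a triangular system.} Let $\prec$ be the graded lexicographic order. Call $\alpha$ \emph{small} if fewer than $\sigma$ multi-indices are coordinatewise at most $\alpha$. If $\alpha$ is small, then $2^{|\supp\alpha|}<\sigma$ and $|\alpha|<\sigma$, so $\alpha+e_j\in\mathcal A$ for every $j$.

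Fix $i$ and an $\alpha\in\mathcal A$ that is not small. Choose $\sigma$ variables $z_{i,\alpha'}$ with $\alpha'\le\alpha$. Their $2^\sigma$ multilinear monomials are linearly dependent on $\mathcal Y$. Among the nonzero relations, take one whose leading variable $z_{i,\alpha_0}$ is as low as possible. The coefficient $\Delta_{i,\alpha}$ of that variable involves only lower variables. By minimality, it does not vanish identically on $\mathcal Y$.

Apply $\partial^{\alpha-\alpha_0}$ to this relation. Every multi-index that appears has its support inside $\supp\alpha$ and has degree at most $|\alpha|$, so it belongs to $\mathcal A$. Step 1 therefore applies at each differentiation. We obtain a polynomial of degree at most $\sigma$ that vanishes on $\mathcal Y$ and has the form
\begin{equation}\label{tri}
E_{i,\alpha}=\Delta_{i,\alpha}\,z_{i,\alpha}+\big(\text{a polynomial in the }z_{i,\alpha'},\ \alpha'\prec\alpha\big).
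\end{equation}
Let $\Delta$ be the product of all the $\Delta_{i,\alpha}$. Its degree is at most $h^{1+o(1)}$, so $\mathcal Y^\circ:=\mathcal Z_{V\Delta}$ is nonempty by Step 2.

For fixed $j$, the equations $\partial_jE_{i,\alpha}=0$ hold on $\mathcal Y$. They form a triangular linear system in the $z_{i,\alpha+e_j}$ with $\alpha$ not small. Its coefficients and right-hand sides lie in $\mathcal R$, and its determinant is $\Delta$. By Cramer's rule, each such $z_{i,\alpha+e_j}$ agrees on $\mathcal Y^\circ$ with a fraction $F/\Delta$, where $F\in\mathcal R$ and $\deg F\le h^2$.

\emph{Step 4: commuting derivations.} Define derivations $D_j$ of $\mathcal R[1/\Delta]$ as follows. On the variables $X$, they are the usual partial derivatives. If $\alpha$ is small, put $D_jz_{i,\alpha}=z_{i,\alpha+e_j}$. Otherwise, let $D_jz_{i,\alpha}$ be the fraction from Step 3. Then $D_jF=\partial_jF$ on $\mathcal Y^\circ$ for every $F\in\mathcal R$.

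An application of $D_j$ raises the power of $\Delta$ in a denominator by at most $2$, and the degree of the numerator by at most $2h^2$. Below we apply at most $L$ derivations to polynomials of degree at most $h^2$, so all numerators have degree less than $h^4$. For all these fractions, Step 1 with $V\Delta$ in place of $V$ gives
\begin{equation}\label{stable}
\varphi=0\text{ on }\mathcal Y^\circ\quad\Longrightarrow\quad D_j\varphi=0\text{ on }\mathcal Y^\circ .
\end{equation}

Consider the derivation $[D_j,D_l]$. It annihilates the variables $X$. If $\alpha$ is small, then $D_jD_lz_{i,\alpha}$ and $D_lD_jz_{i,\alpha}$ both equal $z_{i,\alpha+e_j+e_l}$ on $\mathcal Y^\circ$. For the other $\alpha$, \eqref{stable} gives $[D_j,D_l]E_{i,\alpha}=0$ on $\mathcal Y^\circ$. By \eqref{tri} and induction along $\prec$, we get $[D_j,D_l]z_{i,\alpha}=0$ there too. Thus $[D_j,D_l]\varphi$ vanishes on $\mathcal Y^\circ$ for every $\varphi\in\mathcal R[1/\Delta]$.

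By \eqref{stable}, up to $L$ derivations applied to $z_{i,0}$ can now be reordered without changing the result on $\mathcal Y^\circ$. Again by \eqref{stable}, $D_j^{d_{ij}}z_{i,0}=z_{i,d_{ij}e_j}=0$ on $\mathcal Y^\circ$. Writing $D^\alpha=D_1^{\alpha_1}\cdots D_k^{\alpha_k}$, we conclude that
\begin{equation}\label{vanish}
D^\alpha z_{i,0}=0\text{ on }\mathcal Y^\circ\quad\text{if }|\alpha|<L\text{ and }\alpha_j\ge d_{ij}\text{ for some }j.
\end{equation}

\emph{Step 5: Taylor expansion.} Choose $(\xi,z)\in\mathcal Y^\circ$. Since $L<r$, we may define
\[
\tau(F)=\sum_{|\alpha|<L}\frac{(D^\alpha F)(\xi,z)}{\alpha!}\,(X-\iota(\xi))^\alpha .
\]
By the Leibniz rule, $\tau$ is a ring homomorphism modulo terms of order at least $L$ at $\iota(\xi)$, and $\tau(X_j)=X_j$. By \eqref{vanish}, the polynomials $f_i=\tau(z_{i,0})$ satisfy \eqref{deg}.

The equations \eqref{ident}, written in $X$ and the $z_{i,0}$, have degree at most $h^2$ and hold on $\mathcal Y^\circ$. By \eqref{stable}, the $f_i$ satisfy them modulo terms of order at least $L$. Both sides have degree less than $L$, so they hold exactly. The graph is therefore 3-colorable, a contradiction.
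\end{proof}

\subsection{Construction of the table system}
Fix an integer $J\ge\max\{2,6/\varepsilon\}$. A seed is a vector $\rho=(\rho_1,\dots,\rho_J)\in\F_Q^J$, so $s=Q^J$. We call the $\rho_j$ its \emph{blocks}. We first describe formal \emph{symbols} and \emph{rules} relating them. Symbols take values in $\F_P$, where $P=r^\kappa$ for a constant $\kappa$ chosen below, and we will have $Q\le\nu^{O(1)}$.

\emph{Data symbols.} The entries of a point label fit into $h^2$ elements of $\F_P$. For each $\xi\in\F_Q$, introduce $h^4$ \emph{point symbols}, intended to hold a Reed--Solomon encoding of these elements. Distinct codewords agree in at most an $h^{-2}$ fraction of positions.

For each $(\xi,\omega)$, take a Boolean circuit of size $h^{O(1)}$ which checks that the point symbols at the points $\xi+t\omega$ are codewords forming a line label. The required values of $\mathrm{Eq}$ and $\mathrm{Adj}$ are built into the circuit. Introduce a symbol for each gate. Rules on at most three symbols state that the gates are computed correctly and that the circuit accepts.

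For $j<J$, consider the flat $\mathcal F_j=\rho_1+\F_r\rho_2+\dots+\F_r\rho_j$. Its \emph{data} are the point symbols at all $\xi\in\mathcal F_j$, and the gate symbols of all $(\xi,\rho_i)$ with $\xi\in\mathcal F_j$ and $2\le i\le j$. Pad this list by repetition to length $2^c$, where $c=O(J\log h)$ does not depend on $j$ or $\kappa$. Put
\[
B=Jc,\qquad\eta=\frac1{8J},\qquad\delta=\Big(\frac{\eta}{c+1}\Big)^B=\nu^{-o(1)},\qquad H=\frac{2^{c+1}(c+1)r^2}{\eta}.
\]
Choose the constant $\kappa$ and then an integer $T$ so that
\begin{equation}\label{param}
(2H)^J\le P,\qquad\nu^{16J}\le Q:=P^{BT}\le\nu^{16J+1}.
\end{equation}
Each block is now a sequence of $BT$ elements of $\F_P$. Divide each of the blocks $2,\dots,J$ into $T$ \emph{rounds} of $B$ consecutive \emph{times}.

\emph{Hash symbols.} Put $d_0=\kappa(CJ+1)+1$, and let $d=O(\log h)$ be the least integer with
\begin{equation}\label{dsize}
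r^d>B\,P^{(d_0+1)B}\,P^{CJ+1}\,(2BP)^c .
\end{equation}
Consider a round in block $j+1$, with seed elements $\beta_1,\dots,\beta_B$. Place the data of $\mathcal F_j$ at the leaves of a binary tree of height $c$. Add a \emph{top} node whose only child is the root.

Each node $v$ below the top has words $W_{v,0},\dots,W_{v,B}\in\F_P^{\,d}$. At a leaf, every word is the data symbol followed by zeros. For any other node $v$ and $i\in[B]$, the \emph{input} $U_{v,i}\in\F_P^{2Bd}$ lists the words of the children of $v$ at times $0,\dots,i-1$, followed by zeros. For these nodes the rules are
\[
W_{v,0}=0,\quad W_{v,i}=\Gamma_d(U_{v,i},\beta_i)\quad(v\ne\mathrm{top}),\qquad O_i=\Gamma_{d_0}(U_{\mathrm{top},i},\beta_i).
\]
The coordinates of $W_{v,i}$ and of the \emph{output} $O_i$ are new symbols. They are indexed by the prefix of $\rho$ that ends at $\beta_i$, so seeds with the same prefix share them. The \emph{answer} to $\rho$ is the list of all outputs in all rounds. It consists of $O(\log\nu/\log h)$ symbols, so the answer set $\Sigma$ has polynomial size.

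\emph{Linear equations.} The \emph{context} of $\rho$ is the set of the $h^{O(1)}$ symbols used above for that seed. Choose an integer $w=O(\log\nu/\log h)$ with
\begin{equation}\label{wsize}
(JTs|\Sigma|r^J)^2(2/h)^w<1,
\end{equation}
and put $K=JBTd_0+4B^2d+Jw=O(\log\nu/\log h)$.

For every set of at most $K$ symbols contained in some context, introduce variables describing a probability distribution on the values of those symbols. Require that the distribution on a subset is the corresponding marginal. Require also that assignments violating a rule have probability zero. Let $x_\rho(a)$ be the probability that the answer to $\rho$ is $a$.

The system has size $s\,h^{O(K)}=\nu^{O(1)}$. It can be constructed in polynomial time, with all irreducible polynomials found by exhaustive search. A proper coloring assigns values to all symbols in accordance with the rules. This proves Theorem \ref{core}(i).

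\subsection{Soundness}
Assume that the graph is not 3-colorable, and fix a solution of the system. Each probability below involves at most $K$ symbols of one context: the outputs, at most $2B$ inputs, and at most $Jw$ data symbols. We repeatedly use that \emph{the joint distribution of a set of symbols does not depend on the context in which it occurs}.

A \emph{history} is a prefix of the seed, together with values of positive probability for the outputs up to that time. We identify it with the event that the outputs take these values. A time in a history is \emph{light} if its output value has probability less than $P^{-CJ}$, given the earlier output values.

A history ending with a complete round in block $j+1$ is \emph{decisive} if it contains an event $\mathcal E$ with the following properties:
\begin{itemize}
\item $\mathcal E$ depends only on the outputs so far and on at most $B$ inputs of that round;
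\item $\mathcal E$ has conditional probability at least $\delta$, given the history;
\item given $\mathcal E$, each data symbol of $\mathcal F_j$ takes a single value with probability at least $1-\eta$.
\end{itemize}
In this case we also call the last round decisive. We bound the two kinds of rounds separately.

\begin{lemma}\label{decisive}
For any fixed round in block $j+1$, the probability that it is decisive, averaged over the seed, is at most $2\delta^{-1}(r^{k+1}/Q)^{j-1}$.
\end{lemma}
\begin{proof}
For each decisive history, fix $\mathcal E$ and give every data symbol its most likely value given $\mathcal E$. Since $3\eta<1$, these values satisfy all the circuit rules. We may assume $j\ge2$. The values then define labels on the points of $\mathcal F_j$ and on its lines in the directions $\rho_2,\dots,\rho_j$.

Over all decisive histories there are only $\nu^{O(1)}<2^\sigma/r$ such line labels. Apply Lemma \ref{outer} to them. Let $\mathcal P$ be the set of the corresponding point labels, so that $|\mathcal P|\le JTs|\Sigma|r^J$.

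Two distinct codewords agree in at least half of $w$ independent random positions with probability at most $(2/h)^w$. By \eqref{wsize}, we can fix $w$ positions for which this happens for no pair from $\mathcal P$. Let $\widehat z(\xi)$ be the label at $\xi$ in $\mathcal P$ whose codeword agrees with the point symbols at $\xi$ in more than $3w/4$ of these positions. It is unique if it exists, and it is a function of at most $w$ symbols at $\xi$.

For $\h t=(t_2,\dots,t_j)\in\F_r^{j-1}$, put $\xi_1=\rho_1$ and $\xi_i=\xi_{i-1}+t_i\rho_i$. Define the event
\[
\mathcal G_{\h t}=\{\widehat z(\xi_i)\text{ exists and }\rho_i\in\Bad(\xi_i,\widehat z(\xi_i))\text{ for }2\le i\le j\}.
\]
Given a decisive history, Lemma \ref{outer} lets us choose $t_2,\dots,t_j$ successively so that $\rho_i$ lies in the bad set of that history's label at $\xi_i$. By Markov's inequality, $\widehat z(\xi_i)$ equals this label with probability at least $1-4\eta$, given $\mathcal E$. Thus $\Pr[\mathcal G_{\h t}\mid\mathcal E]\ge1/2$. For a fixed seed, distinct histories are disjoint events. Hence
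\[
\Pr[\text{the round is decisive}]\le\frac2\delta\sum_{\h t}\Pr[\mathcal G_{\h t}].
\]

Now fix $\h t$. The variables $\xi_j,\rho_j,\dots,\rho_2$ are independent and uniform. The points $\xi_i,\dots,\xi_j$ depend only on $\xi_j,\rho_j,\dots,\rho_{i+1}$. In particular, the distribution of the symbols in $\mathcal G_{\h t}$ does not depend on $\rho_2$. Averaging over $\rho_2$ removes the condition $i=2$ and gives a factor of at most $r^k/Q$. Drop the symbols at $\xi_2$, average over $\rho_3$, and continue. The average of $\Pr[\mathcal G_{\h t}]$ is at most $(r^k/Q)^{j-1}$. Summing over $\h t$ completes the proof.
\end{proof}

\begin{lemma}\label{round}
Condition on any history up to the start of a round, and fix $\Lambda\subseteq[B]$. The probability, averaged over $\beta_1,\dots,\beta_B$, that this round is not decisive and has $\Lambda$ as its set of light times is at most
\[
H^BP^{-(B-c-|\Lambda|)} .
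\]
\end{lemma}
\begin{proof}
We first fix decoders. For each continuation of the history up to time $i-1$ of the round, at most $P^{CJ+1}<r^{d_0}$ pairs $(\beta_i,O_i)$ make time $i$ not light. Lemma \ref{dec} gives a \emph{top decoder} for these pairs.

Let $\mathcal W_c$ consist of all $(\beta,W)$, where $\beta\in\F_P$ and $W$ is a word in an input returned by any top decoder. For $e=c,\dots,1$, take a decoder for $\mathcal W_e$, and form $\mathcal W_{e-1}$ in the same way from the inputs that it returns. By \eqref{dsize}, Lemma \ref{dec} applies to $\mathcal W_c,\dots,\mathcal W_1$. The decoders for these sets do not depend on $\beta_1,\dots,\beta_B$.

Say that a node $v$ \emph{fails at time $i$} if $(U_{v,i},\beta_i)$ satisfies \eqref{fail}. Here a node of height $e\in[c]$ uses the decoder for $\mathcal W_e$. The top node uses the top decoder of the history up to time $i-1$.

A \emph{pattern} selects some of the times, and one nonleaf node for each selected time. There are at most $2^{(c+1)B}$ patterns. If a pattern selects $l$ times, then
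\begin{equation}\label{pattern}
\mathbb E_\beta\Pr[\text{each selected node fails at its time}]\le(r^2/P)^l .
\end{equation}
Indeed, let $i$ be the last selected time. All the inputs and outputs involved are indexed by seed elements before $\beta_i$, so their joint distribution does not depend on $\beta_i$. Given their values, at most $r^2$ choices of $\beta_i$ cause the last failure. Induction proves \eqref{pattern}.

Now take a history through the end of the round that is not decisive and has light set $\Lambda$. Let $\mathcal E$ initially be this history, with no times marked. As long as there are unmarked times $i_1<\dots<i_{c+1}$ outside $\Lambda$, do the following.

Decode the output at time $i_{c+1}$ to a proposed input of the top node. Read from this input the proposed word of the root at time $i_c$. Decode that word, read the proposed words of the children at time $i_{c-1}$, and continue downwards. The construction of the sets $\mathcal W_e$ makes every step possible. We obtain a proposed value for each leaf, determined by the history.

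The proposed value of a leaf is its actual value unless some ancestor fails at the time used for that ancestor. Since the history is not decisive, some leaf has the wrong value with probability greater than $\eta$, given $\mathcal E$. Hence one of its $c+1$ ancestors fails with probability greater than $\eta/(c+1)$. Intersect $\mathcal E$ with that failure, and mark its time. There are at most $B$ such steps, so $\mathcal E$ always has the first two properties in the definition of a decisive history.

At the end, at least $B-c-|\Lambda|$ times are marked. So at least a $\delta$ fraction of the probability of the history lies in the failure event of a pattern of at least this size. Sum over the disjoint histories and apply \eqref{pattern}. The probability in the lemma is at most
\[
\delta^{-1}\,2^{(c+1)B}\,r^{2B}\,P^{-(B-c-|\Lambda|)}=H^BP^{-(B-c-|\Lambda|)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
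It remains to prove (ii) and to ensure feasibility. The probability of an answer is the product of the conditional probabilities of its outputs. Thus an answer with $x_\rho(a)\ge s^{-C}=P^{-CJBT}$ has at most $BT$ light times.

Classify these answers by their set of light times and by their last decisive round. There are at most $2^{JBT}$ and $JT$ choices, respectively. Suppose that the last decisive round lies in block $j+1$, and put $j=0$ if there is none. By Lemma \ref{decisive} and \eqref{param}, the averaged probability that this round is decisive is at most $Q^{2-j}/(JT)$. For $j=0$ this quantity exceeds $1$, so we may use it as well.

None of the $(J-j-1)T$ rounds in the later blocks is decisive. Apply Lemma \ref{round} to them, starting from the last. Since $B=Jc$, they contribute a factor of at most
\[
H^{JBT}P^{-(J-j-1)T(B-c)+BT}\le H^{JBT}Q^{-(J-j-3)} .
\]
Summing over the classes and using \eqref{param}, we obtain
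\[
\frac1s\sum_{x_\rho(a)\ge s^{-C}}x_\rho(a)\le(2H)^{JBT}Q^{5-J}\le Q^{6-J}\le s^{-1+\varepsilon}.
\]

Finally, test feasibility by linear programming. If the system is infeasible, the graph is not 3-colorable. In that case, output instead the system that forces every $x_\rho$ to be uniform. It satisfies (ii) because $|\Sigma|>s^C$.
\end{proof}

Let $\mathrm{top}_s(\h x)$ be the sum of the $s$ largest entries of $\h x\ge\h 0$, divided by $\|\h x\|_1$.

\begin{theorem}\label{compress}
Fix $\varepsilon>0$ and an integer $C\ge1$. Given $A$, $\h b$ and $s$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(i)] some nonnegative solution of $A\h x=\h b$ has $\mathrm{top}_s(\h x)\ge1-1/s$;
\item[(ii)] every nonnegative solution has $\mathrm{top}_{s^C}(\h x)\le s^{-1+\varepsilon}$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem \ref{core} with $\varepsilon/2$, and rescale the auxiliary variables so that their sum is at most $1$. A $0/1$ solution gives $\mathrm{top}_s\ge s/(s+1)$. If the graph is not 3-colorable, any $s^C$ entries have sum at most $s^{\varepsilon/2}+2$, while $\|\h x\|_1\ge s$.
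\end{proof}

\begin{remark}
The exponent $-1$ is optimal. In case (i), the linear programs in Theorem \ref{alg} find a solution with $\mathrm{top}_1(\h x)\ge1/(4s)$. Case (ii) also says more than a bound on $L_1/L_2$. A lower bound $\|\h x\|_1/\|\h x\|_2\ge s^{1-\varepsilon}$ yields only $\mathrm{top}_s(\h x)\le s^{-1/2+\varepsilon}$, and it yields nothing about $\mathrm{top}_{s^2}(\h x)$. This additional strength lets us treat every $q>1$.
\end{remark}

\section{Hardness of $L_1$ over $L_2$ and $L_p$ over $L_q$ minimization}\label{ratio}
\subsection{The constrained model}
To obtain the exact exponent in terms of $n$, we must shrink the answer set and make the number of auxiliary variables negligible in the exponent.

\begin{lemma}\label{flat}
Fix a rational $u>1$ and $\varepsilon>0$. From a graph one can construct, in randomized polynomial time, a feasible table system with $S\ge\nu$ seeds and at most $S^{u/(u-1)+\varepsilon}$ variables, such that:
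\begin{itemize}
\item[(i)] if the graph is 3-colorable, the system always has a $0/1$ solution;
\item[(ii)] otherwise, with probability at least $3/4$, every table satisfies $\|x\|_u\le S^\varepsilon$.
\end{itemize}
For $u=2$ the construction is deterministic.
\end{lemma}
\begin{proof}
Fix an integer $G\ge3/\varepsilon$. Take the system of Theorem \ref{core}, with $1/G$ in place of $\varepsilon$. Take $M$ and the maps $\Psi_\rho$ from Lemma \ref{hash}, where $\Omega$ is the set of sequences of fewer than $G$ answers. Choose the constant $C$ so large that
\begin{equation}\label{Csize}
(sM)^G\,(sM\,s^{-C})^u\le1 .
\end{equation}

Form the $G$-fold product by Lemma \ref{prod}. Denote its seeds by $(\rho_1,\dots,\rho_G)$ and its answers by $(a_1,\dots,a_G)$. Define new answers
\[
o_j=\Psi_{\rho_j}(a_1,\dots,a_{j-1}),\qquad j\in[G].
\]
Their probabilities are sums of old variables. We thus obtain a table system with $s^G$ seeds and $M^G$ answers, and (i) holds.

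Suppose that the graph is not 3-colorable and that \eqref{hasheq} holds. Split the new table into $G+1$ parts, according to the first index $g$ at which $a_g$ has conditional probability less than $s^{-C}$. By Theorem \ref{core}, the part with no such index has total mass at most $(s^{1/G})^G=s$. For any other part and $j\ge g$, put
\[
F_j=\sum_{\rho_1,\dots,\rho_j}\ \sum_{o_1,\dots,o_j}\Pr[o_1,\dots,o_j,\text{ and the first such index is }g]^u .
\]
Theorem \ref{core} gives $F_g\le s^{(g-1)/G}\cdot s\le s^2$.

Fix $\rho_1,\dots,\rho_j$ and $o_1,\dots,o_j$. The event in $F_j$ defines a measure on $(a_1,\dots,a_j)$. This measure does not depend on $\rho_{j+1}$, and its atoms have mass less than $s^{-C}$. By \eqref{hasheq} and \eqref{Csize}, $F_{j+1}\le s^{o(1)}(F_j+1)$. Therefore $F_G\le s^{2+o(1)}$. Adding the $G+1$ parts gives $\|x\|_u\le s^3\le(s^G)^\varepsilon$.

This system has $N_0=s^{O(1)}$ variables. Its $E$-fold product has $S=s^{GE}$ seeds and at most $E(sM)^{G(E-1)}N_0$ variables. By Lemma \ref{prod}, its tables satisfy $\|x\|_u\le S^\varepsilon$. For a large constant $E$, the number of variables is at most $S^{u/(u-1)+\varepsilon}$.
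\end{proof}

\begin{theorem}\label{hardcon}
Let $0<p\le1<q<\infty$ and $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time algorithm approximates \eqref{con} with $\mathcal X=\mathbb R^n_+$ within $n^{\theta-\varepsilon}$. This holds even if $A$ and $\h b$ have polynomially bounded integer entries.

For $q=2$ and $p\ge2/3$, this approximation problem is NP-hard under deterministic reductions. In particular, nonnegative $L_1/L_2$ minimization is strongly NP-hard to approximate within $n^{1/4-\varepsilon}$.
\end{theorem}
\begin{proof}
Take a rational $u\in(1,q]$, and apply Lemma \ref{flat} with a small $\varepsilon'>0$. Let $n$ be the number of variables. Rescale each auxiliary variable by $n^{-\lceil1/p\rceil}$. The coefficients remain polynomially bounded integers, and the auxiliary part of any solution now has $p$-norm and $q$-norm at most $1$.

If the graph is 3-colorable, a $0/1$ solution gives a feasible vector with
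\begin{equation}\label{yes}
\|\h x\|_p/\|\h x\|_q\le2^{1/p}S^{1/p-1/q}.
\end{equation}
Otherwise, suppose that the bound in Lemma \ref{flat}(ii) holds. Let $\h x$ be feasible, with table $x$. Then $\|\h x\|_q\le\|x\|_u+1\le S^{\varepsilon'}+1$. Put $\lambda=(1/p-1)u/(u-1)$. H\"older's inequality gives
\[
\|\h x\|_p\ge\|x\|_p\ge\|x\|_1\big(\|x\|_1/\|x\|_u\big)^{\lambda}\ge S^{1+(1-\varepsilon')\lambda}.
\]
Consequently,
\begin{equation}\label{no}
\|\h x\|_p/\|\h x\|_q\ge\tfrac12S^{(1-\varepsilon')(1+\lambda)}.
\end{equation}

Since $S\le n\le S^{u/(u-1)+\varepsilon'}$, the gap between \eqref{yes} and \eqref{no} is at least $n^{\theta_u-O(\varepsilon')}$, where
\[
\theta_u=\frac1p-1+\Big(1-\frac1u\Big)\Big(1-\frac1p+\frac1q\Big).
\]
This tends to $1/p-1$ as $u\to1$, and it equals $(1/p-1/q)/q$ at $u=q$. First choose $u$ with $\theta_u>\theta-\varepsilon/2$, and then choose $\varepsilon'$ small. If $q=2$ and $p\ge2/3$, then $\theta_2=\theta$, and the choice $u=2$ makes the reduction deterministic.

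In general, the reduction never errs on a 3-colorable graph. An approximation algorithm would therefore give $\mathrm{NP}\subseteq\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$.
\end{proof}

\subsection{The unconstrained model}
\begin{theorem}\label{harduncon}
Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time algorithm approximates \eqref{uncon} with $\mathcal X=\mathbb R^n_+$ within $n^{\theta-\varepsilon}$. For $q=2$ and $p\ge2/3$, this approximation problem is NP-hard.
\end{theorem}
\begin{proof}
Keep $A$ and $\h b$ from the preceding proof. By the sensitivity theorem for linear programs \cite[Theorem 10.5]{Sch}, there is an explicit number $R$ of polynomial bit length with the following property. Every $\h y\ge\h 0$ lies within $L_\infty$ distance $R\|A\h y-\h b\|_2$ of a feasible point of \eqref{con}. Choose a rational $\gamma>0$ of polynomial bit length with $R(2\gamma n^{1/p})^{1/2}\le n^{-1/p}$.

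If the graph is 3-colorable, the optimal value is at most $\gamma$ times the bound in \eqref{yes}. Otherwise, consider any $\h y\ge\h 0$, $\h y\ne\h 0$. If its objective value exceeds $\gamma n^{1/p}$, then it already exceeds $\gamma$ times the bound in \eqref{no}. If not, there is a feasible $\h x$ with $\|\h y-\h x\|_\infty\le n^{-1/p}$. Then
\[
\|\h y\|_p^p\ge\|\h x\|_p^p-1\quad\text{and}\quad\|\h y\|_q\le S^{\varepsilon'}+2 .
\]
Thus $\h y$ satisfies \eqref{no} up to a constant factor, and the gap is preserved.
\end{proof}

\section{Discussion and conclusion}\label{dis}
We have determined the approximation exponent \eqref{theta} of the nonnegative $L_p/L_q$ models throughout the range $0<p\le1<q<\infty$. It equals $1/4$ for $L_1/L_2$ and $(q-1)/q^2$ for $L_1/L_q$, and its formula changes at $1/p-1/q=1$. In the worst case, no efficient method improves by a polynomial factor on the simple strategy of making one entry as large as possible relative to the total mass. Substantially better guarantees must use assumptions on the matrix or on the signal.

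Three limitations remain. First, our lower bounds use nonnegativity throughout, because the variables are read as probabilities. Theorem \ref{alg} also holds for signed vectors, but we do not prove that it is optimal there. Second, outside the case $q=2$, $p\ge2/3$, the reduction is randomized. An explicit version of Lemma \ref{hash} would remove this. Third, the parameter $\gamma$ in Theorem \ref{harduncon} is exponentially small, so we claim strong hardness only for the constrained model.

\end{document}
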